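\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\ucat}{\mathsf{ucat}}
\newcommand{\scat}{\mathsf{ucat}_s}
\newcommand{\df}{\mathsf{def}}

\title{Minimal Strong Unimodal Decomposition on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \emph{strong unimodal category} of a density on a tree is computed by a greedy algorithm of Baryshnikov and Ghrist. This paper determines how much of that efficiency survives for rational edge-linear densities on finite graphs. For inputs of length $L$, one can decide whether the invariant is at most $k$ in time $2^{O(k^3)}L^{O(k^2)}$; under the Exponential Time Hypothesis the exponent of $L$ cannot be $o(k^2)$, even in bounded treewidth. On graphs with $n$ edges, the invariant can be approximated in polynomial time within a factor $O(\sqrt n)$, which is optimal up to a constant unless $\mathrm P=\mathrm{NP}$.
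\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A mixture of Gaussians has two topological virtues. The upper excursion sets of each summand are contractible, and so are the nonempty intersections of such sets taken from different summands. Keeping only the first property leads to the \emph{unimodal category} of a density \cite{BG11}, a weighted relative of the geometric category of a space. Keeping both leads to the \emph{strong unimodal category} \cite{BG}, a weighted relative of the least size of a good cover \cite{KW}.

On a tree the two invariants agree, and Baryshnikov and Ghrist \cite{BG} compute them by a greedy sweep. They single out graphs with cycles as the next case to understand, and they predict that the strong invariant will be the easier one to analyze. This paper measures how much easier it is to compute.

\subsection{Strong unimodal category}
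A nonzero continuous function $u\colon X\to[0,\infty)$ on a compact space is \emph{unimodal} if each upper excursion set $u^c=\{u\ge c\}$, $c>0$, is empty or contractible.

\begin{dfn}[\cite{BG11,BG}]
A \emph{decomposition} of $f$ is an expression $f=u_1+\dots+u_k$ with unimodal \emph{components} $u_i$. It is \emph{strong} if every intersection of upper excursion sets of components is empty or contractible. The least number of components in a decomposition is $\ucat(f)$, and the least number in a strong decomposition is $\scat(f)$.
\end{dfn}

Govc \cite{Govc} computed $\ucat$ on the circle. On graphs, Assif and Baryshnikov \cite{AB} showed that deciding $\ucat(f)\le k$ is NP-hard for each fixed $k\ge2$, while $\scat(f)\le2$ can be decided in polynomial time. They also showed that $\scat$ is NP-hard to approximate within any factor below $\sqrt2$. Their reduction is from vertex cover, so it cannot give a factor above $2$.

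Magee and Wang \cite{MW} studied discrete versions of both invariants and proved them NP-hard. For the strong version they gave an approximation with additive error twice the first Betti number, and a $3$-approximation on cactus graphs. Their nearly logarithmic inapproximability bound does not cover the strong version, and they expressed the hope that it admits better approximations than the others.

\subsection{Contribution}
The input is a finite simple graph $\Gamma$ with $n$ edges and a nonzero function $f\ge0$ which is \emph{edge-linear} (affine on each edge) and rational at the vertices. Its length in binary is $L$. Components are allowed to be arbitrary continuous functions. The Exponential Time Hypothesis (ETH) says that, for some $\gamma>0$, $3$-SAT on $\nu$ variables cannot be solved in time $O(2^{\gamma\nu})$. Below, $w_0$ is an absolute constant.

\begin{thm}\label{thm:exact}\leavevmode
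\begin{enumerate}
\item Whether $\scat(f)\le k$ can be decided in time $2^{O(k^3)}L^{O(k^2)}$.
\item Assume ETH. There is $\delta>0$ such that, for all positive integers $k$ and $r\le\delta k^2$, no algorithm with running time $O(L^{\delta k^2/r})$ distinguishes
\[
\scat(f)=k\qquad\text{from}\qquad\scat(f)\ge k+r .
\]
This holds even if $\ucat(f)=k$ and $\Gamma$ has treewidth at most $w_0$.
\end{enumerate}
\end{thm}

Part (1) bears out the prediction of \cite{BG}: for every fixed $k$ the strong problem is polynomial. Part (2), with $r=1$, shows that under ETH there is no algorithm with running time $g(k)L^{o(k^2)}$ for any function $g$. In particular, the $L^{O(k)}$ steps needed to try all vertices as locations of the modes are too few.

\begin{thm}\label{thm:approx}\leavevmode
\begin{enumerate}
\item A polynomial-time algorithm returns a strong decomposition with at most $\min\{k+2k^2,\ (1+\sqrt{8n})\,k\}$ components, where $k=\scat(f)$.
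\item There is $\varepsilon>0$ such that it is NP-hard to distinguish
\[
\scat(f)=\ucat(f)\le\sqrt n/\varepsilon\qquad\text{from}\qquad\scat(f)\ge\varepsilon n,
\]
even if the vertex values of $f$ are integers of size $O(\sqrt n)$.
\item For each $0<\eta<1/2$, it is NP-hard to approximate $\scat(f)$ within a factor $n^{1/2-\eta}$ on graphs of treewidth at most $w_0$.
\end{enumerate}
\end{thm}

By (2), both bounds in (1) are optimal up to a constant factor unless $\mathrm P=\mathrm{NP}$. Part (1) is a short combination of ideas from \cite{BG,KW,MW}. The main work lies in the lower bounds, which also hold in the discrete model of \cite{MW}.

All of the lower bounds come from one construction. In a strong decomposition, two components which meet on one side of a cycle must stay apart on the other. If the density there is shaped like a saw, the place where they separate selects a number from a list of our choosing. Each pair of components can be used for one such selection, and so $k$ components can be forced to make on the order of $k^2$ selections.

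\section{Setup}\label{sec:setup}

\subsection{Supports and cycles}
A \emph{cycle} is an embedded circle in $\Gamma$. The \emph{support} of a component $u_i$ is the open set $U_i=\{u_i>0\}$. Delete the edges on which $f$ vanishes identically, and then replace each vertex where $f=0$ by one leaf for each of its remaining edges. This does not affect decompositions. We assume it done, and write $\beta$ for the first Betti number of $\Gamma$, which is now also that of $\{f>0\}$.

\begin{lem}\label{lem:uni}
A nonzero continuous $u\ge0$ on $\Gamma$ is unimodal if and only if its support is connected, contains no cycle, and has a point $m$ (a \emph{mode}) such that $u$ is non-increasing along every arc of the support starting at $m$.
\end{lem}
\begin{proof}
A nonempty compact connected subset of $\Gamma$ is a subgraph of a subdivision, so it is contractible exactly when it contains no cycle. This gives sufficiency. If $u$ is unimodal, then every compact subset of its support lies in one of the trees $u^c$. The support is therefore connected and has no cycle. Let $m$ maximize $u$. The arc from $m$ to any point $x$ of the support lies in the tree $u^{u(x)}$, which gives monotonicity.
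\end{proof}

\begin{lem}\label{lem:strong}
A decomposition $f=u_1+\dots+u_k$ is strong if and only if no union $U_i\cup U_j$ contains a cycle. In that case all nonempty intersections of supports are connected, and $\beta\le k^2/2$.
\end{lem}
\begin{proof}
A cycle in $U_i\cup U_j$ lies, by compactness, in $u_i^c\cup u_j^c$ for some $c>0$. In a strong decomposition this is impossible, since two trees with empty or connected intersection form a forest.

Conversely, suppose that no $U_i\cup U_j$ contains a cycle. Let $x,y$ lie in an intersection of upper excursion sets, or of supports. Each of the sets contains an arc from $x$ to $y$. These arcs coincide, because two different ones would contain a cycle in their union. Thus the intersection is arcwise connected and has no cycle, so it is contractible.

In particular the $U_i$ form a good cover of $\{f>0\}$. By the nerve theorem this set is homotopy equivalent to a complex with at most $\binom k2$ edges; compare \cite[Theorem 3.3]{KW}.
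\end{proof}

\subsection{Linearization}
We construct decompositions by prescribing their vertex values.

\begin{lem}\label{lem:linear}
Let $V_1,\dots,V_k$ be vertex sets which induce rooted trees in a subdivision of $\Gamma$. Let $u_i\ge0$ be edge-linear on the subdivision, zero at the vertices outside $V_i$, and non-increasing away from the root on the $i$th tree. Then the nonzero $u_i$ are unimodal. If each $V_i\cup V_j$ induces a forest, they form a strong decomposition of their sum.
\end{lem}
\begin{proof}
The support of an edge-linear function is the open star of its set of positive vertices. Such a star contains a cycle only if the set contains every vertex of the cycle. Now apply Lemmas \ref{lem:uni} and \ref{lem:strong}.
\end{proof}

For lower bounds we use a more permissive notion. A \emph{tree system} for $f$ is a finite family of rooted subtrees $T_i$ of $\Gamma$, not necessarily induced, with positive functions $u_i$ on their vertex sets. Each $u_i$ is non-increasing away from the root, and the $u_i$, extended by zero, sum to $f$ at every vertex. The system is \emph{strong} if each $T_i\cup T_j$ is a forest. Up to deleting vertices of value zero, these are the M-tree sets and SM-tree sets of \cite{MW}.

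\begin{lem}\label{lem:system}
A decomposition with $k$ components yields a tree system with at most $k$ trees, which is strong if the decomposition is.
\end{lem}
\begin{proof}
Let $T_i$ consist of the vertices and closed edges contained in $U_i$, and discard it if it is empty. An arc between two vertices is a path of edges, so $T_i$ is a tree. Root it at a vertex where $u_i$ is largest. The path from the root to a vertex $x$ lies in $u_i^{u_i(x)}$, so $u_i$ is non-increasing away from the root. The last assertion follows from Lemma \ref{lem:strong}.
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Sweeping a spanning forest}
We use the main result of \cite{BG}: on a tree, a minimal decomposition with edge-linear components can be computed in polynomial time.\footnote{Each sweep should start at a leaf of the pruned tree, as in the algorithm of \cite{BG}. Contrary to a remark there, a global maximum need not be a mode. On a path, $(4,3,6,3,4)=(4,3,3,0,0)+(0,0,3,3,4)$, while sweeping from the middle gives three components.}

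\begin{proof}[Proof of Theorem \ref{thm:approx}(1)]
Choose a spanning forest $F$ which omits $\beta$ edges, and decompose $f|_F$ minimally. Insert two new vertices in each omitted edge. Extend the components by the value $0$ at the new vertices. For each new vertex, add the edge-linear function which equals $f$ there and vanishes at all other vertices. Every cycle contains two new vertices and an old one, so Lemma \ref{lem:linear} shows that the result is a strong decomposition. It has $\ucat(f|_F)+2\beta$ components.

We bound $\ucat(f|_F)$ as in \cite[Lemma 4.2]{MW}. Take a tree system with at most $\ucat(f)$ trees and delete the omitted edges. Each tree breaks into a part containing its root and parts rooted at ends of omitted edges. On a forest, a sum of functions which are non-increasing away from a common root is unimodal. Hence $\ucat(f|_F)\le\ucat(f)+2\beta$.

The algorithm therefore returns at most $k+4\beta$ components. By Lemma \ref{lem:strong}, $4\beta\le2k^2$ and $4\beta\le\sqrt{8\beta}\,k\le\sqrt{8n}\,k$.
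\end{proof}

\subsection{Few cuts suffice}
The supports in a strong decomposition may have many boundary points. The following lemma shows that a small set of points certifies the strong condition.

\begin{lem}\label{lem:cuts}
Let $f=u_1+\dots+u_k$ be strong, with modes $m_1,\dots,m_k$. There is a set $Z\subset\Gamma$ of $O(k^2)$ points, containing these modes, such that for all $i,j$ every cycle contains a point of $Z\setminus(U_i\cup U_j)$.
\end{lem}
\begin{proof}
Subdivide $\Gamma$ at the $m_i$, and repeatedly delete leaves other than the $m_i$. The resulting graph $\Sigma$ contains all cycles, and each of its connected components contains a mode. Call the $m_i$ and the vertices of degree at least three in $\Sigma$ \emph{nodes}. They cut $\Sigma$ into open arcs, which we call \emph{chains}. As $\Sigma$ has at most $k$ leaves, the Euler characteristic bounds the number of nodes and chains by $O(\beta+k)=O(k^2)$.

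Identify each chain with $(0,1)$. The set $U_i\cap\Sigma$ is connected and contains a node. So either $U_i$ contains the chain, or each connected component of $U_i\cap(0,1)$ is a \emph{left stub} $(0,a)$ with $a<1$ or a \emph{right stub} $(b,1)$ with $b>0$. Put all nodes in $Z$. On each chain that has a left stub, let $(0,a^*)$ be the longest one among all supports. Put $a^*$ in $Z$, together with each $b<a^*$ for which $(b,1)$ is a right stub.

To count the points $b$, suppose that $(0,a^*)$ is a stub of $U_i$ and $(b,1)$ is a stub of $U_j$. They overlap, so $i\ne j$. Since $a^*\notin U_i$ and $b\notin U_j$, the interval $(b,a^*)$ is a connected component of $U_i\cap U_j$. By Lemma \ref{lem:strong} it is the whole intersection. Thus $\{i,j\}$ determines $b$, and there are at most $\binom k2$ such points on all chains together.

Now fix $i,j$ and a cycle, and suppose that all nodes of the cycle lie in $U_i\cup U_j$. By Lemma \ref{lem:strong}, some chain of the cycle is not covered by $U_i\cup U_j$. Its uncovered part is an interval $[a,b]$, where $(0,a)$ and $(b,1)$ are stubs. If $b<a^*$, then $b\in Z$. Otherwise $a^*\in[a,b]$. In both cases the interval meets $Z$.
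\end{proof}

\subsection{Exact algorithm}
To look for a strong decomposition with $k$ components, run through all choices in the first two of the following steps.
\begin{enumerate}
\item Choose the combinatorial position of a set $Z$ of the size allowed by Lemma \ref{lem:cuts}: which vertices belong to it, and how many of its points lie inside each edge. Let $\Gamma'$ be the subdivision at $Z$.
\item For each $i$, choose $Z_i\subset Z$ and $m_i\in Z\setminus Z_i$. Let $V_i$ be the vertex set of the connected component of $m_i$ in $\Gamma'-Z_i$. Discard the choice unless every $V_i\cup V_j$ induces a forest.
\item Solve for the positions of the new vertices, strictly ordered inside each edge, and for values $u_i(x)\ge0$ at the vertices of $\Gamma'$. Require that $u_i$ vanish outside $V_i$, that it be non-increasing away from $m_i$ on the tree induced by $V_i$, and that $\sum_iu_i(x)=f(x)$.
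\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:exact}(1)]
There are $L^{O(k^2)}$ choices in step (1) and $2^{O(k^3)}$ in step (2). The value of $f$ at a new vertex is affine in its position, so step (3) is a linear system. It is solved in polynomial time by linear programming, maximizing a common slack in the strict inequalities.

By Lemma \ref{lem:linear}, a solution gives a strong decomposition with at most $k$ components. Conversely, given one with exactly $k$, take $Z$ from Lemma \ref{lem:cuts} and put $Z_i=Z\setminus U_i$. Every cycle meets $Z_i\cap Z_j$, so this choice survives step (2). If a vertex $x$ lies in $U_i$, the arc of $U_i$ from $m_i$ to $x$ avoids $Z_i$. It is therefore the path to $x$ in the tree on $V_i$, and the given values solve step (3). Running the procedure with $1,\dots,k$ components decides whether $\scat(f)\le k$.
\end{proof}

\section{Saws}\label{sec:saws}

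\subsection{Allocations}
The lower bounds pass through an auxiliary problem. Let $G$ be a simple graph with $N$ vertices, at least one edge, and maximum degree at most $6$. Each vertex $v$ has an integer \emph{demand} $D_v\ge0$, and each edge $e$ has an integer \emph{supply} $M_e>0$. A \emph{split} of $e=vw$ is a pair of reals $x_{e,v},x_{e,w}\ge0$ with sum $M_e$.

Some edges are \emph{rigid} and the others are \emph{free}. A rigid edge carries an explicit list of permitted integer splits, which includes $(0,M_e)$ and $(M_e,0)$. An \emph{allocation} is a choice of a split for every edge. It is \emph{legal} if all rigid edges receive permitted splits, and it \emph{satisfies} $v$ if $\sum_{e\ni v}x_{e,v}\ge D_v$.

\begin{dfn}
These data form an \emph{instance} if every cycle of $G$ has at least two rigid edges and some allocation, not necessarily legal, satisfies all vertices. The \emph{deficiency} $\df$ of the instance is the least number of vertices left unsatisfied by a legal allocation.
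\end{dfn}

\subsection{The density of an instance}\label{sec:construction}
Put $H=\max_eM_e$. We build $\Gamma$ and the vertex values of $f$ in three steps.

\smallskip\noindent\emph{Gadgets.}
Keep each vertex $v$ of $G$, with $f(v)=H+D_v$. Replace each edge $e=vw$ by a \emph{gadget}, which is understood to include $v$ and $w$. If $e$ is free, the gadget is a path $v,p,w$ with $f(p)=M_e$.

If $e$ is rigid, let $0=a_0<\dots<a_s=M_e$ be the permitted values of $x_{e,v}$. The \emph{saw} of $e$ is a path $p_0,q_1,p_1,\dots,q_s,p_s$ with
\[
f(p_j)=M_e,\qquad f(q_j)=M_e+a_j-a_{j-1}.
\]
On the saw, $f=\rho+\lambda$, where
\begin{equation}\label{eq:rho}
\rho(p_j)=\rho(q_{j+1})=M_e-a_j,\qquad\lambda(q_j)=\lambda(p_j)=a_j .
\end{equation}
Here $\rho$ is non-increasing from $M_e$ to $0$, and $\lambda$ is non-decreasing from $0$ to $M_e$. Close the saw into a cycle by a path $p_0,b_v,o,b_w,p_s$ with $f(b_v)=f(b_w)=H$ and $f(o)=2H$. Add the edges $vp_0$ and $p_sw$; see Figure \ref{fig:saw}. All vertices other than $v$ and $w$ are private to the gadget.

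\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=1.05]
\draw (-1.2,0)--(0,0)--(0.8,0.7)--(1.6,0)--(2.4,1.1)--(3.2,0)--(4,0.45)--(4.8,0)--(6,0);
\draw (0,0)--(1.1,-1.1)--(2.4,-1.1)--(3.7,-1.1)--(4.8,0);
\foreach \x/\y/\name in {-1.2/0/v,1.6/0/p_1,3.2/0/p_2,6/0/w,1.1/-1.1/b_v,2.4/-1.1/o,3.7/-1.1/b_w}
  \fill (\x,\y) circle (1.5pt) node[below] {$\name$};
\foreach \x/\y/\name in {0.8/0.7/q_1,2.4/1.1/q_2,4/0.45/q_3}
  \fill (\x,\y) circle (1.5pt) node[above] {$\name$};
\fill (0,0) circle (1.5pt) node[below left] {$p_0$};
\fill (4.8,0) circle (1.5pt) node[below right] {$p_3$};
\end{tikzpicture}
\caption{The gadget of a rigid edge with four permitted splits. The heights of the teeth are the gaps in the list.}
\label{fig:saw}
\end{figure}

\smallskip\noindent\emph{Pieces.}
Each vertex $v$ of $G$ \emph{owns} a \emph{piece} $S_v$, and a piece $Y_{e,v}$ for each rigid edge $e$ at $v$. For now these are labels; in \S\ref{sec:pieces} they become functions. The \emph{anchor} of $S_v$ is $v$, and the anchor of $Y_{e,v}$ is the vertex $o$ of the gadget of $e$.

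Two distinct pieces are \emph{near} if their owners are at distance at most $3$ in $G$. There are at most $7N$ pieces, and each is near at most $\Delta$ others, for an absolute constant $\Delta$. Color the pieces greedily with $\Delta^2+1$ colors, so that two pieces have different colors whenever they are near each other or near a common piece.

\smallskip\noindent\emph{Hubs.}
Put $t=\lceil\sqrt{7N}\rceil$, and fix an absolute constant $C$ such that $(\Delta^2+1)^2t\le C\sqrt N$ for all $N$. Let $k\ge C\sqrt N$ be any integer. Add one vertex, a \emph{hub}, for each color. For each piece add a vertex, its \emph{gate}, of value $H$, adjacent to its anchor and to the hub of its color.

Finally, attach $k$ \emph{spikes} to the hubs, at least $(\Delta^2+1)t$ to each. A spike is a pendant path with two edges, with value $H$ at its middle vertex and $2H$ at its tip. The value at a hub is $H$ times the number of its spikes.

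\smallskip
The construction takes time polynomial in $k$ and the length of the instance. The number of edges is at least $N$ and is $O(N+k+\ell)$, where $\ell$ is the total length of the lists. All of our lower bounds rest on the following result.

\begin{thm}\label{thm:key}
The density $f$ built from an instance and an integer $k\ge C\sqrt N$ satisfies
\[
\ucat(f)=k\qquad\text{and}\qquad\scat(f)\ge k+\df/7 .
\]
If $\df=0$, then $\scat(f)=k$.
\end{thm}

The proof occupies \S\S\ref{sec:rigidity}--\ref{sec:bundling}. We first draw the consequences.

\section{Lower bounds}\label{sec:lower}

\subsection{Formulas}
We use the PCP theorem in the form given by Feige \cite[\S2.1]{Feige}. Consider CNF formulas in which every clause involves exactly three distinct variables and every variable occurs in exactly five clauses. For some $\theta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\theta$ fraction of the clauses. The encoding below follows the usual hardness proof for graph balancing \cite{EKS}.

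\begin{proof}[Proof of Theorem \ref{thm:approx}(2)]
Let $G$ have a vertex for each literal and each clause. Join opposite literals by an edge of supply $5$, and join each clause to its literals by edges of supply $1$. All edges are rigid and permit only the two extreme splits. A clause demands $1$, and a literal demands its number of occurrences. Halving every supply satisfies all vertices, so this is an instance.

Given a satisfying assignment, give each supply $5$ to the true literal. Give each supply $1$ to the clause if the literal is true, and to the literal otherwise. This shows that $\df=0$.

Conversely, given a legal allocation, declare true the literals which receive a supply $5$. A falsified clause is either an unsatisfied vertex or receives a unit from a false literal, and that literal is then unsatisfied. So some assignment falsifies at most $5\,\df$ clauses.

Take $k=\lceil C\sqrt N\rceil$. Both $n$ and the number of clauses are of order $N$, and the values of $f$ are $O(k)$. By Theorem \ref{thm:key}, satisfiable formulas give $\scat(f)=\ucat(f)=O(\sqrt n)$, while formulas of the second kind give $\scat(f)=\Omega(n)$.
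\end{proof}

\subsection{Ladders}
The NP-complete problem \textsc{Subset Sum} asks whether $m$ positive integers, with total $W$, have a subfamily with a given sum $B\in[0,W]$. Under ETH there is $\gamma'>0$ such that it cannot be solved in time $2^{\gamma'm}m^{O(1)}$, even for integers with $O(m)$ bits. This follows from the sparsification lemma \cite{IPZ} and the standard reduction from $3$-SAT, which uses two integers for each variable and each clause.

As in the reduction to $d$-SUM in \cite{PW}, we divide the input into groups and list all possibilities within each group. For $d\le m$, divide the integers into $d$ nonempty groups of size at most $\lceil m/d\rceil$. Form a ladder with rails $v_1,\dots,v_d$ and $v'_1,\dots,v'_d$. The rung $v_iv'_i$ is rigid. Its supply $M_i$ is the total of group $i$, and the share $x_i$ of $v_i$ may be any subset sum of that group. The rail edges are free, with supply $W$. The demands are $B$ at $v_d$, $W-B$ at $v'_d$, and $W$ elsewhere.

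\begin{lem}\label{lem:ladder}
The disjoint union of $R$ such ladders is an instance with $N=2dR$. It has $\df=0$ if some subfamily has sum $B$, and $\df\ge R$ otherwise. The graph $\Gamma$ built from it has treewidth at most $w_0=\Delta^2+3$.
\end{lem}
\begin{proof}
Suppose that all vertices of one ladder are satisfied. Adding the demands along each rail gives $\sum x_i\ge B$ and $\sum(M_i-x_i)\ge W-B$. Hence $\sum x_i=B$.

Conversely, suppose that $\sum x_i=B$. Let the edge $v_iv_{i+1}$ give $x_1+\dots+x_i$ to $v_{i+1}$ and the rest to $v_i$. Treat the other rail in the same way, with $M_i-x_i$ in place of $x_i$. Then all vertices are satisfied. This applies in particular to the possibly illegal shares $x_i=M_iB/W$. As every cycle uses two rungs, the first two assertions follow.

A ladder has treewidth at most $2$. This persists when edges are replaced by gadgets, which are two-terminal series-parallel graphs, and when pendant vertices or disjoint edges are added. So $\Gamma$ has treewidth at most $2$ once its $\Delta^2+1$ hubs are deleted.
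\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(2)]
Take $\delta\le1/(14C^2)$. Fix $k$ and $r\le\delta k^2$, and suppose that an algorithm as in the statement exists. Put
\[
R=7r,\qquad d=\Big\lfloor\frac{k^2}{14C^2r}\Big\rfloor\ge\frac{k^2}{28C^2r}.
\]
Then $k\ge C\sqrt{2dR}$. By Lemma \ref{lem:ladder} and Theorem \ref{thm:key}, the algorithm decides \textsc{Subset Sum} for $m\ge d$.

For integers with $O(m)$ bits, the density is constructed in time $2^{\alpha m/d}m^{O(1)}$, where $\alpha$ is an absolute constant. This also bounds $L$. Since $\delta k^2/r\ge1$, the total running time is at most $2^{28\alpha C^2\delta m}m^{O(1)}$, where the polynomial depends on the fixed $k$ and $r$. This contradicts ETH once $28\alpha C^2\delta<\gamma'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}(3)]
Fix an integer $b>1/\eta$, and take $d=m$, $R=m^b$ and $k=\lceil C\sqrt N\rceil$. Every list has length two, so the reduction is polynomial and $n=\Theta(m^{b+1})$. The two outcomes are $\scat(f)=k$ and $\scat(f)\ge R/7$. Their ratio is $\Omega(\sqrt n/m)$, which exceeds $n^{1/2-\eta}$ for large $m$.
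\end{proof}

\section{Rigidity of saws}\label{sec:rigidity}
Fix a tree system $(T_i,u_i)$ for the density of \S\ref{sec:construction}. A \emph{root} means the root of any of its trees. For adjacent vertices $y,z$, let $\phi(y\to z)$ be the sum of $u_i(z)$ over the trees in which $y$ is the parent of $z$. Then
\begin{equation}\label{eq:inflow}
\phi(y\to z)\le f(y),\qquad\text{and}\qquad f(z)=\sum_y\phi(y\to z)\quad\text{if $z$ is not a root.}
\end{equation}
For an edge $e$ of $G$ at $v$, put $\phi_{e,v}=\phi(y\to v)$, where $y$ is the neighbor of $v$ in the gadget of $e$.

\begin{lem}\label{lem:saw}
Suppose that the system is strong and that the gadget of $e=vw$ contains no root. Then $e$ has a split, permitted if $e$ is rigid, with $\phi_{e,v}\le x_{e,v}$ and $\phi_{e,w}\le x_{e,w}$.
\end{lem}
\begin{proof}
Write $M=M_e$. First let $e$ be free. If $p$ is the parent of $v$ in some tree, then $w$ is the parent of $p$ in that tree. So no tree contributes to both $\phi_{e,v}$ and $\phi_{e,w}$, and $\phi_{e,v}+\phi_{e,w}\le f(p)=M$.

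Now let $e$ be rigid. If a vertex $z$ of the saw lies in $T_i$, the path from the root to $z$ enters the saw for the last time at $p_0$ or at $p_s$. We say accordingly that $T_i$ reaches $z$ \emph{from the left} or \emph{from the right}. Let $\tilde\rho(z)$ and $\tilde\lambda(z)$ be the sums of $u_i(z)$ over the trees of these two kinds. Then $\tilde\rho+\tilde\lambda=f$, and along the saw $\tilde\rho$ is non-increasing and $\tilde\lambda$ is non-decreasing.

It follows that $\tilde\rho$ drops by at least $a_j-a_{j-1}$ from $q_j$ to $p_j$. These amounts add up to $M$, while $\tilde\rho(p_0)\le M$ and $\tilde\rho(p_s)\ge0$. So equality holds throughout and there are no other drops. Thus $\tilde\rho$ and $\tilde\lambda$ are the functions $\rho$ and $\lambda$ of \eqref{eq:rho}. In particular, no tree reaches $p_s$ from the left or $p_0$ from the right.

Let $I$ index the trees in which $b_v$ is the parent of $p_0$, and let $I'$ index those in which $b_w$ is the parent of $p_s$. Put
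\[
\mu=\sum_{i\in I}u_i(p_0),\qquad\mu'=\sum_{i\in I'}u_i(p_s).
\]
If $p_0$ is the parent of $v$ in a tree, then the parent of $p_0$ is neither $v$ nor $q_1$, so it is $b_v$. Hence $\phi_{e,v}\le\mu$, and likewise $\phi_{e,w}\le\mu'$.

Let $X$ be the set of saw vertices reached from the left by some tree in $I$. Let $X'$ be the set reached from the right by some tree in $I'$. Then $X$ is an initial segment of the saw which misses $p_s$, and $X'$ is a final segment which misses $p_0$. Since $b_v$ and $b_w$ are not roots, every tree in $I$ contains the path $o,b_v,p_0$, and every tree in $I'$ contains $o,b_w,p_s$. A common vertex of $X$ and $X'$ would therefore put the whole cycle of the gadget in some $T_i\cup T_{i'}$. As the system is strong, $X\cap X'=\emptyset$.

Let $z$ be the last vertex of $X$, or $p_0$ if $X$ is empty, and let $z'$ be the next vertex of the saw. Then $z'\notin X$ and $z\notin X'$. A tree contributing to $\rho(z')$ is thus not in $I$, and it satisfies $u_i(z')\le u_i(p_0)$. This gives $\rho(z')\le M-\mu$, and symmetrically $\lambda(z)\le M-\mu'$.

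One of $z,z'$ is some $p_j$. In either case \eqref{eq:rho} gives $\rho(z')=M-a_j$ and $\lambda(z)=a_j$. Hence $\mu\le a_j$ and $\mu'\le M-a_j$, as required.
\end{proof}

\begin{lem}\label{lem:lower}
Every tree system for $f$ has at least $k$ trees, and every strong one has at least $k+\df/7$.
\end{lem}
\begin{proof}
By \eqref{eq:inflow}, the tip of each spike is a root. This proves the first assertion.

In a strong system with $k+r$ trees, at most $r$ other vertices are roots. Call a vertex $v$ of $G$ \emph{spoiled} if it is a root or if some gadget at $v$ contains a root. Each root spoils at most $7$ vertices, and the tips spoil none. Form a legal allocation by using Lemma \ref{lem:saw} on the edges whose gadgets have no root, and an extreme split on the others. If $v$ is not spoiled, then \eqref{eq:inflow} gives
\[
H+D_v=f(v)\le H+\sum_{e\ni v}\phi_{e,v}\le H+\sum_{e\ni v}x_{e,v},
\]
where $H$ bounds the contribution from the gate of $S_v$. So $v$ is satisfied, and $\df\le7r$.
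\end{proof}

\section{Pieces and bundles}\label{sec:bundling}
It remains to construct decompositions with only $k$ components. We first decompose $f$ locally into $O(N)$ pieces, and then join many pieces into one component through the hubs.

\subsection{Pieces as functions}\label{sec:pieces}
Fix an allocation which satisfies all vertices. Choose numbers $0\le x'_{e,v}\le x_{e,v}$ with $\sum_{e\ni v}x'_{e,v}=D_v$. We turn each piece into a function on the vertices of $\Gamma$, equal to zero except as follows.
\begin{enumerate}
\item Every piece equals $H$ at its gate and at its anchor.
\item For a free edge $e=vw$, put $S_w(p)=x_{e,v}$ and $S_w(v)=x'_{e,v}$. Do the same with $v$ and $w$ exchanged.
\item For a rigid edge $e=vw$, put $Y_{e,v}(b_v)=H$ and $Y_{e,v}(v)=x'_{e,v}$, and likewise for $w$. On the saw, put
\begin{align*}
S_v&=\min(\rho,x_{e,w}),&Y_{e,v}&=\max(\rho-x_{e,w},0),\\
S_w&=\min(\lambda,x_{e,v}),&Y_{e,w}&=\max(\lambda-x_{e,v},0).
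\end{align*}
\end{enumerate}
The pieces sum to $f$ at every vertex outside the hubs and spikes. Write $V(\pi)$ for the set of vertices where the piece $\pi$ is positive. Since $Y_{e,v}(p_0)=x_{e,v}$ and $Y_{e,w}(p_s)=x_{e,w}$, every vertex of $V(\pi)$ is reached from the gate of $\pi$ by a path along which $\pi$ is non-increasing.

Apart from its gate, a piece owned by $v$ is positive only at $v$ and in the gadgets at $v$. Consequently, if distinct pieces $\pi,\pi'$ are not near, then $V(\pi)$ and $V(\pi')$ are disjoint and no edge joins them.

\begin{lem}\label{lem:two}
Each $V(\pi)$ induces a tree. If the allocation is legal, each $V(\pi)\cup V(\pi')$ induces a forest.
\end{lem}
\begin{proof}
Suppose that a cycle has all its vertices in $V(\pi)\cup V(\pi')$, where possibly $\pi=\pi'$. It avoids the hubs, hence also the gates, and so it lies in the union of the gadgets. Either it follows a cycle of $G$, or it is the cycle inside one rigid gadget.

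In the first case it crosses at least two rigid gadgets. To cross the gadget of $e=vw$, it must contain $p_0$ and $p_s$. Only pieces owned by $v$ are positive at $p_0$, and only pieces owned by $w$ are positive at $p_s$. So the owners of $\pi$ and $\pi'$ are $v$ and $w$. As $G$ is simple, this cannot hold for two different edges.

In the second case the cycle contains $b_v$ and $b_w$, so $\{\pi,\pi'\}=\{Y_{e,v},Y_{e,w}\}$ and $\pi\ne\pi'$. If the allocation is legal, then $x_{e,v}=a_j$ for some $j$. By \eqref{eq:rho} both pieces vanish at $p_j$, a contradiction.
\end{proof}

\subsection{Bundling}
The next lemma is the greedy argument for \emph{harmonious colorings} of graphs of bounded degree \cite{LM,ML}. It is the source of the square root.

\begin{lem}\label{lem:bundle}
Each piece can be assigned to a spike at the hub of its color so that the following holds. If the pieces assigned to one spike are called its \emph{bundle}, then between any two distinct bundles there is at most one near pair of pieces.
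\end{lem}
\begin{proof}
Assign the pieces one at a time, maintaining the stated property and keeping all bundles of size at most $t$. Let $\pi$ be the next piece. The assigned pieces near $\pi$ have distinct colors, all different from that of $\pi$. So they lie in distinct bundles. These bundles hold at most $\Delta t$ pieces, which are in turn near at most $\Delta^2t$ assigned pieces. Exclude the bundles containing the latter.

Exclude also the bundles of size $t$. There are fewer than $t$ of them, because fewer than $7N\le t^2$ pieces have been assigned. In total, fewer than $(\Delta^2+1)t$ bundles are excluded, so one remains at the hub of $\pi$. It has as yet no near pair with any bundle containing a piece near $\pi$. Adding $\pi$ to it preserves both properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
The inequalities $\ucat(f)\ge k$ and $\scat(f)\ge k+\df/7$ follow from Lemmas \ref{lem:system} and \ref{lem:lower}.

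Choose an allocation which satisfies all vertices, and a legal one if $\df=0$. For each spike define an edge-linear function $u_i$. It equals $2H$ at the tip, $H$ at the middle vertex and at the hub of the spike, and the sum of the pieces in its bundle at all other vertices. These $k$ functions sum to $f$. Let $V_i$ be the set of vertices where $u_i>0$.

Pieces of one color are never near, and each is joined to its hub by the single edge at its gate. By Lemma \ref{lem:two}, $V_i$ therefore induces a tree, on which $u_i$ is non-increasing away from the tip. Lemma \ref{lem:linear} gives $\ucat(f)=k$.

Suppose now that the allocation is legal, and consider the graph induced by $V_i\cup V_j$. It contains one or two hubs, and hubs are not adjacent. Its pieces are pairwise disjoint and non-adjacent, except for at most one near pair, whose members have different hubs. By Lemma \ref{lem:two}, deleting the hubs leaves a forest. Each hub sends at most one edge to each tree of this forest, and at most one tree is joined to two hubs. Restoring the hubs therefore creates no cycle. By Lemma \ref{lem:linear} the decomposition is strong, and $\scat(f)=k$.
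\end{proof}

\section{Conclusions}
On graphs, the optimal exponent for deciding $\scat(f)\le k$ has order $k^2$ under ETH, and the optimal polynomial-time approximation factor has order $\sqrt n$ unless $\mathrm P=\mathrm{NP}$. We add some comments on scope.
\begin{enumerate}
\item The lower bounds do not depend on how components are modeled. The decompositions of \S\ref{sec:bundling} are edge-linear on $\Gamma$ itself, and Lemma \ref{lem:lower} concerns arbitrary tree systems. So Theorem \ref{thm:exact}(2) and Theorem \ref{thm:approx}(2),(3) also hold for edge-linear components, and for the SM-tree sets of \cite{MW}. In particular, the constant-factor approximation for cactus graphs in \cite{MW} does not extend to treewidth $w_0$ unless $\mathrm P=\mathrm{NP}$.

\item Extra time depending on $k=\scat(f)$ does not remove the quadratic loss. Under ETH, no algorithm with running time $g(k)L^{O(1)}$ always returns a strong decomposition with at most $\psi(k)=o(k^2)$ components. To see this, apply Theorem \ref{thm:exact}(2) with a large fixed $k$ and $r=\lceil\psi(k)\rceil$, stopping the algorithm when it exceeds its time bound for that $k$.

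\item The hard densities of bounded treewidth have exponentially large values, and the hubs have unbounded degree. We have not tried to minimize $w_0$. We do not know whether the same lower bounds hold on planar graphs of degree three, or on series-parallel graphs.
\end{enumerate}

\end{document}
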